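# Learning to Transmit without a Selection Oracle in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power allocation for federated learning (FL) over interference-limited networks, with rate and energy constraints conditioned on the event that a worker transmits. Li, Perazzone, Swami, and Segarra obtained a zero duality gap for this problem by assuming that the optimal set of transmitting workers is known for every channel. We remove this assumption. For any normalization of the constraints, we determine the exact worst-case ratio between the dual and primal values. With free worker selection, the original Lagrangian has an unbounded ratio, whereas weighting each constraint by the participation probability closes the gap. We then show that, under Rayleigh or Rician fading with at least two receive antennas, the weighted Lagrangian has a unique maximizer at every multiplier, although it is neither concave nor continuous. The proof uses the Ax–Schanuel theorem. It follows that the optimal policy is unique and that the last iterate of stochastic dual descent recovers it, including its worker selection. For $\epsilon$-universal parameterizations with an output gate, we also obtain exactly feasible policies that are $O(\epsilon)$-optimal.

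## I. Introduction

In federated learning (FL), workers train a shared model on private data and repeatedly upload their updates to a server [2]. Over a wireless network, transmit power determines which uploads arrive, how long they take, and how much energy they use [3]. Under interference, a good policy must sometimes silence a worker. Power control and worker selection are therefore a single problem.

Li et al. [1] formulate this problem with constraints on *conditional* expectations and train a graph convolutional network (GCN) by a primal-dual (PD) method. Their main result [1, Theorem 1] is a zero duality gap. It requires their assumption (AS3): every admissible policy silences the same workers as an optimal policy, at every channel realization. We call this a *selection oracle*. Li et al. point out that it is stringent and do not use it in their experiments.

Outside FL, zero duality gaps for ordinary expectation constraints follow from Lyapunov's convexity theorem [4]–[6]. This theory now covers risk constraints [7] and dense hypothesis classes [8], but these results do not treat conditioning events chosen by the policy. Clearing the denominator of a ratio constraint is a familiar device [9], and fractional programming provides examples in which rescaling a constraint changes the gap [10]. We use this device and quantify exactly what is lost without it.

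A zero gap identifies the optimal value, but it need not produce a policy: a Lagrangian may have several maximizers, some of them infeasible. Guarantees for dual methods are therefore usually stated for time averages or time sharing [11], [12]. Elenter et al. [13] recover individual policies when the functional problem has a strongly convex objective and convex constraints. For orthogonal access, continuous fading makes ties between users negligible [14]. Neither argument applies to interfering workers. Cox [15] gives a general criterion for almost sure uniqueness that compares derivatives with respect to the random data, and o-minimality yields uniqueness for generic linear objectives [16]. Our proof starts from these two ideas. It replaces their nondegeneracy and genericity hypotheses with a transcendence argument based on Ax's theorem [17]. To our knowledge, it gives the first uniqueness and exact recovery guarantee for this interference problem.

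**Contributions.**

i) We prove $P^\star\le D^\star\le\kappa P^\star$, where $\kappa$ measures how much the constraint normalization varies between policies, and we show that $\kappa$ cannot be improved. The case $\kappa=1$ contains both the oracle setting of [1] and an oracle-free zero gap.

ii) We prove that the oracle-free Lagrangian has a unique maximizer for every multiplier and any number of workers. The selection that [1] assumes known is thus an output of dual descent.

iii) We give an oracle-free counterpart of [1, Theorem 2] that bounds the parameterized primal value as well as the dual value.

**Paper outline.** Sections II and III describe the model and the problem. Section IV contains the results, and Section V concludes. The longer proofs are in the appendices.

**Notation.** Vector inequalities, the positive part $[\cdot]_+$, and the product $\odot$ are entrywise. The indicator of a condition is $\mathbb 1(\cdot)$. We write $p$ for a policy and $\mathbf p$ for a power vector. Policies that agree almost everywhere (a.e.) are identified. The transcendence degree of a field extension is $\operatorname{td}(\cdot/\cdot)$.

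## II. System Model

We use the model of [1], with the bandwidth normalized to one.

### A. Federated Learning over Wireless Networks

There are $L$ single-antenna workers and one server with $n_R$ antennas. In each round, worker $i$ uploads with power $p_i\in[0,P_{\max}]$, where $p_i=0$ means that it skips the round. The server aggregates the packets that it receives without error. Worker $i$ has importance $\omega_i>0$, and transmitting consumes an additional static power $P_c>0$.

### B. Multiuser Interference Network

Let $\mathbf h_i\in\mathbb C^{n_R}$ be the channel of worker $i$ and $\sigma^2$ the noise power. Put

$$\alpha_i=\frac{\|\mathbf h_i\|^2}{\sigma^2},\qquad \gamma_{ij}=\frac{|\mathbf h_i^H\mathbf h_j|^2}{\|\mathbf h_i\|^2\|\mathbf h_j\|^2}\ \ (i\ne j),\qquad \gamma_{ii}=0,$$

and $\boldsymbol\Gamma=[\gamma_{ij}]$. The channel-state matrix $\mathbf H$ has diagonal entries $\alpha_i$, off-diagonal entries $\gamma_{ij}\alpha_j$, and law $\mu$. With matched filtering, the signal-to-interference-plus-noise ratio (SINR) of worker $i$ is

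$$S_i=\frac{q_i}{I_i},\qquad q_i=\alpha_ip_i,\qquad I_i=1+\sum_j\gamma_{ij}q_j. \tag{1}$$

Its rate is $R_i=\log(1+S_i)$. Its packet success rate is $\mathrm{PSR}_i=e^{-m/S_i}$ for a constant $m>0$, with $\mathrm{PSR}_i=0$ when $p_i=0$.

## III. Problem Formulation

Let $\mathcal P$ be the set of **all** measurable policies $p:\mathbf H\mapsto\mathbf p\in[0,P_{\max}]^L$.

**Problem 1.** Given $r_{0,i},e_{0,i}>0$, solve

$$
\begin{aligned}
\max_{p\in\mathcal P}\ \ &\sum_i\omega_i\,\mathbb E[\mathrm{PSR}_i]\\
\text{s.t.}\ \ &\mathbb E[R_i\mid p_i>0]\ge r_{0,i},\quad
\mathbb E\Big[\frac{R_i}{p_i+P_c}\,\Big|\,p_i>0\Big]\ge e_{0,i},\quad\forall i.
\end{aligned}\tag{P1}
$$

The constraints of a worker that never transmits are vacuous. We will see that this convention has no effect on the optimum under the usual fading models.

As in [1], we also consider a general form. Given functions $f_{ik}(\mathbf p,\mathbf H)$ for $0\le k\le M$, define

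$$z_i(p)=\mathbb E[f_{i0}],\qquad \rho_i(p)=\mu(p_i>0),\qquad u_{ik}(p)=\mathbb E[f_{ik}\mid p_i>0].$$

For a utility $g$ and constants $c_{ik}\ge0$, the general problem is

$$P^\star=\sup_{p\in\mathcal P}\ v(p):=g(\mathbf z(p))\quad\text{s.t.}\quad u_{ik}(p)\ge c_{ik},\ \ \forall i,\ \forall k\ge1. \tag{P1$'$}$$

In (P1), the indices $k=0,1,2$ refer to success rate, data rate, and energy efficiency. For $k\ge1$, the instantaneous and average slacks are

$$\hat s_{ik}(\mathbf p,\mathbf H)=(f_{ik}-c_{ik})\mathbb 1(p_i>0),\qquad s_{ik}(p)=\mathbb E[\hat s_{ik}]=\rho_i(p)\,(u_{ik}(p)-c_{ik}).$$

A policy is feasible exactly when $\mathbf s(p)\ge\mathbf 0$.

## IV. Methods

Section IV-A introduces a family of Lagrangians, and Section IV-B determines their duality gaps. Section IV-C recovers the optimal policy, and Section IV-D treats parameterized policies.

### A. Primal-Dual Learning with Normalized Constraints

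For a normalization $\theta:(0,1]\to(0,\infty)$ and a class $\mathcal Q\subseteq\mathcal P$, let

$$\mathcal L_\theta(p,\boldsymbol\lambda)=v(p)+\sum_{i:\rho_i(p)>0}\theta(\rho_i(p))\sum_{k\ge1}\lambda_{ik}s_{ik}(p),\qquad
D^\star_\theta(\mathcal Q)=\inf_{\boldsymbol\lambda\ge\mathbf 0}\sup_{p\in\mathcal Q}\mathcal L_\theta(p,\boldsymbol\lambda).$$

Every $\theta$ describes the same primal problem. The choice $\theta(\rho)=1/\rho$ gives the Lagrangian of [1]. The choice $\theta\equiv1$ weights each conditional constraint by the participation probability. In that case we write

$$\mathcal L(p,\boldsymbol\lambda)=v(p)+\boldsymbol\lambda^\top\mathbf s(p),\qquad d(\boldsymbol\lambda)=\sup_{p\in\mathcal P}\mathcal L(p,\boldsymbol\lambda).$$

Let $\kappa(\theta,\mathcal Q)$ be the smallest $\kappa\in[1,\infty]$ such that

$$\theta(\rho_i(p))\le\kappa\,\theta(\rho_i(p'))$$

for every $i$ and all $p,p'\in\mathcal Q$ with $\rho_i(p),\rho_i(p')>0$.

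### B. Optimality Analysis

We use the following assumptions on (P1′).

**(A1)** The law $\mu$ has no atoms.

**(A2)** The utility $g$ is continuous, concave, and non-decreasing on $\mathbb R_+^L$, and is normalized by $g(\mathbf 0)=0$.

**(A3)** Each $f_{ik}$ is non-negative, measurable in $\mathbf H$, continuous in $\mathbf p$, and bounded by an integrable function of $\mathbf H$. It vanishes when $p_i=0$.

**(A4)** Setting $p_j$ to zero does not decrease $f_{ik}$ for $i\ne j$.

The first two correspond to (AS1) and (AS2) of [1]. The last two hold in (P1) whenever the gains have finite means. None refers to an optimal policy.

Some regularity such as (A3) is needed even with an oracle, unless strict feasibility is assumed. For example, take $L=P_{\max}=c_{11}=1$, $g(y)=y$, $f_{10}=\mathbb 1(0<p_1<1)$, and $f_{11}=p_1$. Then $P^\star=0$ is attained by $p\equiv1$, while the dual value over the policies that always transmit is $1$.

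**Theorem 1.** *Under (A1)–(A4), problem (P1′) has an optimal policy. If $\mathcal Q$ contains an optimal policy and $\kappa=\kappa(\theta,\mathcal Q)$ is finite, then*

$$P^\star\le D^\star_\theta(\mathcal Q)\le\kappa P^\star. \tag{2}$$

*In particular, with no restriction on worker selection,*

$$\inf_{\boldsymbol\lambda\ge\mathbf 0}d(\boldsymbol\lambda)=P^\star. \tag{3}$$

*Assumption (A4) is not needed when $\kappa=1$.*

*Proof.* We use two properties of the attainable performance vectors.

**Lemma 1.** *(a) Under (A1) and (A3), there is a compact convex set $\mathcal C\subset\mathbb R_+^L\times\mathbb R^{LM}$ that contains $(\mathbf z(p),\mathbf s(p))$ for every $p\in\mathcal P$. Each point of $\mathcal C$ is bounded above by such a vector.*

*(b) If (A4) also holds, then for each $p\in\mathcal P$ and $\mathbf t\in[0,1]^L$ there is $\tilde p\in\mathcal P$ with $z_i(\tilde p)\ge t_iz_i(p)$ and $s_{ik}(\tilde p)\ge t_is_{ik}(p)$ for all $i,k$.* (See Appendix A.)

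By (a) and the monotonicity of $g$,

$$d(\boldsymbol\lambda)=\max_{(\mathbf y,\boldsymbol\xi)\in\mathcal C}\big[g(\mathbf y)+\boldsymbol\lambda^\top\boldsymbol\xi\big],\qquad
P^\star=\max_{(\mathbf y,\boldsymbol\xi)\in\mathcal C,\ \boldsymbol\xi\ge\mathbf 0}g(\mathbf y).$$

The second feasible set is compact and contains $\mathbf 0$, so an optimal policy exists. The bracket is continuous, concave on the compact convex set $\mathcal C$, and affine in $\boldsymbol\lambda$. The minimax theorem [18] therefore gives (3).

The lower bound in (2) is weak duality. For the upper bound, let $\bar\theta_i$ be the supremum of $\theta(\rho_i(p))$ over $p\in\mathcal Q$ with $\rho_i(p)>0$, or $1$ if there is no such policy. Fix $\boldsymbol\nu\ge\mathbf 0$ and set $\lambda_{ik}=\kappa\nu_{ik}/\bar\theta_i$.

Given $p\in\mathcal Q$, apply (b) with $t_i=\theta(\rho_i(p))/\bar\theta_i\in[1/\kappa,1]$, taking $t_i=1$ if $\rho_i(p)=0$. By (A2), $v(\tilde p)\ge g(\mathbf z(p)/\kappa)\ge v(p)/\kappa$. Hence

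$$\mathcal L_\theta(p,\boldsymbol\lambda)=v(p)+\kappa\sum_{i,k}\nu_{ik}t_is_{ik}(p)\le\kappa\,\mathcal L(\tilde p,\boldsymbol\nu)\le\kappa\,d(\boldsymbol\nu).$$

Taking the supremum over $p$ and then the infimum over $\boldsymbol\nu$ proves (2). When $\kappa=1$, we may take $\tilde p=p$. ∎

The selection oracle fixes every $\rho_i$, so $\kappa=1$ and we recover the conclusion of [1, Theorem 1]. For that same Lagrangian, it thus suffices to know the $L$ optimal participation probabilities instead of the selection at every channel. Confining each of them to an interval with endpoint ratio $\kappa$ costs at most a factor $\kappa$. Once the denominators are cleared, the proof of (3) is the classical convexification argument. The additional ingredient behind (2) is part (b), which thins each worker's transmissions at its own rate.

The next result shows that (2) is sharp. Let $\mathcal Q_{\rho_0}$ contain the policies with $\rho_i(p)\ge\rho_0$ for all $i$. We also introduce a fading assumption, satisfied by Rayleigh and Rician channels with any nonsingular joint covariance and at least two antennas.

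**(A5)** We have $n_R\ge2$, and $(\mathbf h_1,\dots,\mathbf h_L)$ has an a.e. positive density and finite fourth moments.

**Proposition 1.** *(i) Fix any $\theta$ and $\rho_0\in[0,1]$. Among instances of (P1) that satisfy (A1)–(A4) and have an optimal policy in $\mathcal Q_{\rho_0}$ with $P^\star>0$, the supremum of $D_\theta^\star(\mathcal Q_{\rho_0})/P^\star$ is exactly $\kappa(\theta,\mathcal Q_{\rho_0})$. One worker suffices.*

*(ii) For every instance of (P1) satisfying (A5),*

$$D^\star_{1/\rho}(\mathcal P)=\sup_{p\in\mathcal P}v(p),\qquad\text{whereas}\qquad P^\star\le\sum_i\frac{\omega_i\,\mathbb E\log(1+P_{\max}\alpha_i)}{r_{0,i}}.$$

*Proof.* See Appendix B. ∎

By (i), constant normalizations are the only ones that always close the gap over $\mathcal P$. By (ii), the dual of [1] without its oracle ignores the constraints altogether under Rayleigh fading. The oracle therefore cannot be dropped without changing the Lagrangian.

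### C. Recovering the Optimal Policy

We now return to (P1). Write $a_i=\lambda_{i1}$ and $b_i=\lambda_{i2}$. Then $\mathcal L(p,\boldsymbol\lambda)=\mathbb E[\Phi_{\boldsymbol\lambda}(p(\mathbf H),\mathbf H)]$, where

$$\Phi_{\boldsymbol\lambda}(\mathbf p,\mathbf H)=\sum_i\Big[\omega_ie^{-m/S_i}+\Big(a_i+\frac{b_i}{p_i+P_c}\Big)R_i-(a_ir_{0,i}+b_ie_{0,i})\mathbb 1(p_i>0)\Big]. \tag{4}$$

This function is upper semicontinuous in $\mathbf p$, so its maximizers form a nonempty compact set. Let $p_{\boldsymbol\lambda}(\mathbf H)$ be the lexicographically largest one. This choice is definable in the sense of Appendix C, and hence Borel in $(\boldsymbol\lambda,\mathbf H)$.

We consider stochastic dual descent, as in [11], with one independent channel $\mathbf H_n\sim\mu$ per round and any starting point $\boldsymbol\lambda_0\ge\mathbf 0$:

$$\boldsymbol\lambda_{n+1}=\big[\boldsymbol\lambda_n-\eta_n\hat{\mathbf s}(p_{\boldsymbol\lambda_n}(\mathbf H_n),\mathbf H_n)\big]_+,\qquad \eta_n>0,\quad \sum_n\eta_n=\infty,\quad\sum_n\eta_n^2<\infty. \tag{5}$$

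**Theorem 2.** *Consider (P1) under (A5), with any number of workers and any positive thresholds.*

*(i) For every $\boldsymbol\lambda\ge\mathbf 0$, the policy $p_{\boldsymbol\lambda}$ is the unique maximizer of $\mathcal L(\cdot,\boldsymbol\lambda)$ over $\mathcal P$. The dual function is continuously differentiable on the non-negative orthant, with $\nabla d(\boldsymbol\lambda)=\mathbf s(p_{\boldsymbol\lambda})$.*

*(ii) The dual minimum is attained and equals $P^\star$. The optimal policy $p^\star$ is unique, and $p^\star=p_{\boldsymbol\lambda^\star}$ for every dual minimizer $\boldsymbol\lambda^\star$. Moreover, $\rho_i(p^\star)>0$ for all $i$.*

*(iii) With probability one, the iterates (5) satisfy $p_{\boldsymbol\lambda_n}(\mathbf H)\to p^\star(\mathbf H)$ for a.e. $\mathbf H$. For a.e. $\mathbf H$, these two allocations select the same workers for all sufficiently large $n$. Consequently, $v(p_{\boldsymbol\lambda_n})\to P^\star$ and $u_{ik}(p_{\boldsymbol\lambda_n})\to u_{ik}(p^\star)\ge c_{ik}$.*

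*Proof.* The main step is to exclude ties. This must be done for every multiplier, since an optimal multiplier need not be generic.

**Lemma 2.** *Let $n_R\ge2$ and $\boldsymbol\lambda\ge\mathbf 0$. For Lebesgue-a.e. $(\mathbf h_1,\dots,\mathbf h_L)$, the function $\Phi_{\boldsymbol\lambda}(\cdot,\mathbf H)$ has exactly one maximizer.* (See Appendix C.)

**Lemma 3.** *Fix $\mathbf H$ with positive entries such that $\Phi_{\boldsymbol\lambda}(\cdot,\mathbf H)$ has a unique maximizer. If $\boldsymbol\lambda_n\to\boldsymbol\lambda$, then $p_{\boldsymbol\lambda_n}(\mathbf H)\to p_{\boldsymbol\lambda}(\mathbf H)$, and their supports eventually coincide.* (See Appendix D.)

(i) A policy maximizes $\mathcal L(\cdot,\boldsymbol\lambda)$ exactly when it maximizes (4) a.e., so Lemma 2 gives uniqueness. By Lemma 3 and dominated convergence, $\boldsymbol\lambda\mapsto\mathbf s(p_{\boldsymbol\lambda})$ is continuous. Differentiability follows from

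$$\mathbf s(p_{\boldsymbol\lambda})^\top(\boldsymbol\lambda'-\boldsymbol\lambda)\le d(\boldsymbol\lambda')-d(\boldsymbol\lambda)\le\mathbf s(p_{\boldsymbol\lambda'})^\top(\boldsymbol\lambda'-\boldsymbol\lambda).$$

(ii) For $\beta>0$, consider the policy

$$p_i^{[\beta]}=P_{\max}\,\mathbb 1(\alpha_i>\beta\text{ and }\alpha_j\le\beta\ \ \forall j\ne i). \tag{6}$$

By (A5), each worker transmits with positive probability. It then transmits alone, at a rate of at least $\log(1+\beta P_{\max})$. For large $\beta$ we obtain a policy $p^\circ$ with $s^\circ:=\min_{i,k}s_{ik}(p^\circ)>0$. Therefore

$$d(\boldsymbol\lambda)\ge s^\circ\|\boldsymbol\lambda\|_1, \tag{7}$$

and $d$ has a minimizer. For any minimizer $\boldsymbol\lambda^\star$ and any optimal policy $p^\star$, Theorem 1 gives

$$P^\star\le\mathcal L(p^\star,\boldsymbol\lambda^\star)\le d(\boldsymbol\lambda^\star)=P^\star.$$

By (i), $p^\star=p_{\boldsymbol\lambda^\star}$.

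If $\alpha_i$ is large enough, worker $i$ alone attains $\Phi_{\boldsymbol\lambda^\star}>\omega_i/2$. If all other gains are small enough, every allocation with $p_i=0$ has $\Phi_{\boldsymbol\lambda^\star}<\omega_i/2$. The two conditions hold together with positive probability, so $\rho_i(p^\star)>0$.

(iii) The slacks have a square-integrable envelope. For each dual minimizer $\boldsymbol\lambda^\star$, convexity and the non-expansiveness of $[\cdot]_+$ give

$$\mathbb E\big[\|\boldsymbol\lambda_{n+1}-\boldsymbol\lambda^\star\|^2\mid\boldsymbol\lambda_0,\dots,\boldsymbol\lambda_n\big]\le\|\boldsymbol\lambda_n-\boldsymbol\lambda^\star\|^2-2\eta_n(d(\boldsymbol\lambda_n)-P^\star)+C\eta_n^2.$$

The last terms are summable. By the Robbins–Siegmund theorem [19], almost surely $\|\boldsymbol\lambda_n-\boldsymbol\lambda^\star\|$ converges and $\sum_n\eta_n(d(\boldsymbol\lambda_n)-P^\star)<\infty$. Applying this to a countable dense set of minimizers shows that, almost surely, the distance to every minimizer converges.

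Since $\sum_n\eta_n=\infty$ and the iterates are bounded, a subsequence tends to some minimizer. The whole sequence then tends to it. Lemmas 2 and 3, part (ii), and dominated convergence finish the proof. ∎

Thus, $2L$ optimal multipliers determine the entire optimal policy. No tie-breaking, averaging, or time sharing is needed to make it feasible.

### D. Parameterizing Power Policies

Let $\Psi(\cdot;\boldsymbol\Theta)\in\mathcal P$ be a parametric family. We use a mean-square version of the universality assumption in [1], [6].

**(A6)** For each $p\in\mathcal P$, some $\boldsymbol\Theta$ satisfies $\mathbb E\|\Psi(\mathbf H;\boldsymbol\Theta)-p(\mathbf H)\|_\infty^2\le\epsilon^2$.

An arbitrarily small error can turn a silent worker into a transmitting one, which changes its conditional constraints. We therefore pass the output through the gate

$$p_\psi=[2\Psi-P_{\max}\mathbf 1]_+.$$

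Let $P_\psi^\star$ be the value of (P1) over the gated policies. Put $d_\psi(\boldsymbol\lambda)=\sup_{\boldsymbol\Theta}\mathcal L(p_\psi,\boldsymbol\lambda)$ and $D_\psi^\star=\inf_{\boldsymbol\lambda\ge\mathbf 0}d_\psi(\boldsymbol\lambda)$.

**Theorem 3.** *Consider (P1) under (A5). There are $C,\epsilon_0>0$, depending only on the instance, such that (A6) with $\epsilon\le\epsilon_0$ implies*

$$P^\star-C\epsilon\le P_\psi^\star\le D_\psi^\star\le P^\star. \tag{8}$$

*Now take a sequence of families with $\epsilon_n\to0$. In the $n$th family, let $\boldsymbol\lambda_n$ minimize $d_\psi$ and let the gated policy $p^n$ maximize $\mathcal L(\cdot,\boldsymbol\lambda_n)$, both up to errors tending to zero. Then $p^n\to p^\star$ in probability.*

*Proof.* See Appendix E. ∎

The first inequality in (8) concerns policies that satisfy the conditional constraints exactly. The final statement concerns the learned powers, and does not assert that each $p^n$ is feasible.

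## V. Conclusion

We removed the selection oracle from the duality theory of power allocation for wireless FL. We found the exact worst-case gap of each constraint normalization, and showed that participation weighting is the only one that always closes it. Under standard multi-antenna fading, the resulting Lagrangian determines a unique optimal policy, to which dual descent converges.

Several questions remain. Iteration (5) requires a global maximizer of the non-concave function (4), and we give no complexity bound or convergence rate. The uniqueness proof uses at least two receive antennas. Finally, (A6) is a hypothesis on the parameterization, and we do not claim that the GCN of [1] satisfies it for small $\epsilon$.

## Appendix A: Proof of Lemma 1

We use the following standard results of Aumann and Filippov [20], [21, Ch. 8]. Let $\mathcal A$ be a compact metric space. Let $\mathbf F(a,\mathbf H)\in\mathbb R^n$ be continuous in $a$, measurable in $\mathbf H$, and bounded by an integrable function of $\mathbf H$. If $\mu$ is non-atomic, then

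$$\mathcal C=\{\mathbb E[\mathbf F(a(\mathbf H),\mathbf H)]:a(\cdot)\text{ measurable}\}$$

is compact and convex. It also contains the expectation of every measurable selection of $\operatorname{conv}\mathbf F(\mathcal A,\mathbf H)$.

Apply this with

$$\mathcal A=\{(\mathbf p,\mathbf x):\mathbf x\in\{0,1\}^L,\ \mathbf 0\le\mathbf p\le P_{\max}\mathbf x\},\qquad \mathbf F=\big([f_{i0}]_i,\ [f_{ik}-c_{ik}x_i]_{i,k\ge1}\big).$$

By (A3), $\hat s_{ik}=f_{ik}-c_{ik}\mathbb 1(p_i>0)$. The choice $x_i=\mathbb 1(p_i>0)$ therefore produces $(\mathbf z(p),\mathbf s(p))$. Any other admissible choice can only lower this vector, because $c_{ik}\ge0$. This proves (a).

For (b), keep $x_i=\mathbb 1(p_i>0)$ and let $\zeta_i$ be independent Bernoulli variables with means $t_i$. By (A3) and (A4),

$$f_{ik}(\boldsymbol\zeta\odot\mathbf p,\mathbf H)\ge\zeta_if_{ik}(\mathbf p,\mathbf H).$$

Hence $\mathbb E_{\boldsymbol\zeta}\mathbf F((\boldsymbol\zeta\odot\mathbf p,\boldsymbol\zeta\odot\mathbf x),\mathbf H)$ dominates $([t_if_{i0}],[t_i\hat s_{ik}])$. It is a measurable selection of $\operatorname{conv}\mathbf F(\mathcal A,\mathbf H)$, so its expectation belongs to $\mathcal C$. Part (a) supplies the deterministic policy $\tilde p$. ∎

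## Appendix B: Proof of Proposition 1

(i) Theorem 1 gives the upper bound. For the lower bound, fix positive $\rho,\rho'\in[\rho_0,1]$. We construct instances whose ratio is asymptotically at least $\theta(\rho)/\theta(\rho')$ as $\delta\downarrow0$.

Take

$$L=\omega_1=P_c=1,\qquad P_{\max}=3,\qquad r_{0,1}=e_{0,1}=1/e,\qquad m=\delta^{-1/2}.$$

Let the gain $\alpha$ be uniform on $(1,1+\delta)$ with probability $\rho$, and uniform on $(1-\delta,1)$ otherwise. Put $\pi_0=e^{-m/3}$ and

$$\Delta(x)=\frac1e-\frac{\log(1+x)}{1+x}.$$

The function $\Delta$ is non-negative, vanishes only at $e-1$, and increases on $[e-1,3]$.

Let $p^1$ maximize the energy efficiency when $\alpha>1$ and be silent otherwise. It maximizes $\hat s_{12}$ pointwise and has participation $\rho$. Its slack $G=s_{12}(p^1)$ is of exact order $\delta$: the power $e-1$ gives the lower bound, and $\log(1+\alpha x)\le\log(1+x)+\delta$ gives the upper bound.

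Both instantaneous slacks of $p^1$ are positive when $\alpha>1$. A feasible policy that is silent on a non-null part of this event is strictly improved by using $p^1$ there. Thus $P^\star>0$, and all optimal policies belong to $\mathcal Q_{\rho_0}$.

Let $p^2$ use full power on an event of probability $\rho'$ and be silent otherwise. Since $m\delta\to0$,

$$v(p^2)\sim\rho'\pi_0,\qquad s_{12}(p^2)\to-\rho'\Delta(3),\qquad s_{11}(p^2)>0.$$

Choose $t\in(0,1)$ with $(1-t)\theta(\rho)G+t\theta(\rho')s_{12}(p^2)=0$. Average $\mathcal L_\theta(p^1,\boldsymbol\lambda)$ and $\mathcal L_\theta(p^2,\boldsymbol\lambda)$ with weights $1-t$ and $t$. The energy terms cancel and the rate terms are non-negative, so

$$D_\theta^\star(\mathcal Q_{\rho_0})\ge t\,v(p^2)\sim\frac{\theta(\rho)}{\theta(\rho')}\,\frac{\pi_0G}{\Delta(3)}.$$

Next, fix $x\in(e-1,3)$. Every feasible $p$ satisfies

$$0\le s_{12}(p)\le G-\mu(p\ge x)(\Delta(x)-\delta).$$

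It follows that

$$P^\star\le\frac{G}{\Delta(x)-\delta}\,e^{-m/(3(1+\delta))}+e^{-m/(x(1+\delta))}\sim\frac{\pi_0G}{\Delta(x)}.$$

Here the second term is at most $\pi_0e^{-cm}=o(\pi_0\delta)$ for some $c>0$. Let $\delta\downarrow0$ and then $x\uparrow3$. Taking the supremum over $\rho,\rho'$ proves (i).

(ii) Along the policies (6), every $u_{ik}$ tends to infinity with $\beta$. Hence $\sup_p\mathcal L_{1/\rho}(p,\boldsymbol\lambda)=\infty$ unless $\boldsymbol\lambda=\mathbf 0$, which proves the equality. The bound on $P^\star$ holds because every feasible policy satisfies $z_i\le\rho_i$ and $r_{0,i}\rho_i\le\mathbb E[R_i]\le\mathbb E\log(1+P_{\max}\alpha_i)$. ∎

## Appendix C: Proof of Lemma 2

We use two published results.

**O-minimality** [22], [23]. Call a set or function *definable* if it is described by a first-order formula over the reals using constants, $+$, $\times$, $<$, and $\exp$. Definable sets are Borel, and those of positive Lebesgue measure contain an open ball. A definable family of nonempty sets has a definable selection. Finitely many definable functions on an open ball are analytic, and each has constant sign in $\{-,0,+\}$, on some smaller ball.

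**Ax's theorem** [17, Theorem 3]. Let $y_1,\dots,y_n$ be real analytic on a ball $\Omega\subset\mathbb R^N$ and linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $r$, then

$$\operatorname{td}\big(\mathbb R(\mathbf y,e^{\mathbf y})/\mathbb R\big)\ge n+r.$$

All fields below lie in the field $\mathbb M$ of quotients of analytic functions on $\Omega$. We need the following consequence. For *any* finite analytic family $\mathbf y$, and the coordinate functions $\mathbf x$ of $\Omega$,

$$\operatorname{td}\big(\mathbb R(\mathbf y,e^{\mathbf y},\mathbf x)/\mathbb R(\mathbf y)\big)\ge N. \tag{9}$$

To see this, take a maximal subfamily that is independent over $\mathbb Q$ modulo constants. It generates $\mathbb R(\mathbf y)$ and has the same Jacobian rank $r$. Ax's theorem thus gives $\operatorname{td}(\mathbb R(\mathbf y,e^{\mathbf y})/\mathbb R(\mathbf y))\ge r$. The differentials of the elements of $\mathbb R(\mathbf y,e^{\mathbf y})$ span an $r$-dimensional space over $\mathbb M$. Adjoining an algebraic element does not enlarge this span, and adjoining a transcendental one adds at most one dimension. Adjoining $\mathbf x$ therefore raises the transcendence degree by at least $N-r$.

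**Step 1: Two analytic branches.** Outside a null set, $\mathbf h_j$ is proportional to $(1,w_j)$ with $w_j\in\mathbb C^{n_R-1}$. Let $\mathbf w$ list the $N_w=2L(n_R-1)$ real coordinates of the $w_j$. Then

$$\gamma_{jl}=\frac{|1+w_j^Hw_l|^2}{(1+\|w_j\|^2)(1+\|w_l\|^2)},\qquad j\ne l, \tag{10}$$

is rational in $\mathbf w$. The map from channels to $(\boldsymbol\alpha,\mathbf w)$ is a submersion. It therefore suffices to show that ties form a null set in these $N=L+N_w$ coordinates.

Suppose they do not. The function (4) is definable, so there is a ball $\Omega$ carrying two analytic maximizers $\mathbf p,\mathbf p'$ that differ at every point. We may assume that each coordinate of each branch is identically $0$, identically $P_{\max}$ (*saturated*), or always strictly between these values (*interior*). Primes denote quantities of the second branch.

By (1),

$$(\mathbf I-\operatorname{diag}(\mathbf S)\boldsymbol\Gamma)\mathbf q=\mathbf S. \tag{11}$$

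This matrix is invertible. Indeed, the rows of silent workers are identity rows, and the remaining block is strictly diagonally dominant with weights $q_i$, since $S_i\sum_j\gamma_{ij}q_j=q_i-S_i<q_i$. In particular, $\mathbf S\ne\mathbf S'$ at every point of $\Omega$. Define

$$\mathbb K=\mathbb R(\mathbf S,\mathbf S',\mathbf R,\mathbf R').$$

Equation (11) shows that the entries of $\mathbf q$ and $\mathbf q'$ lie in $\mathbb K(\mathbf w)$.

**Step 2: Optimality conditions.** The maximum value $V$ of (4) is analytic on $\Omega$. Put $T_i=\alpha_i\,\partial V/\partial\alpha_i$. For a transmitting worker, let

$$A_i=\frac{\omega_im}{S_i}e^{-m/S_i}+\Big(a_i+\frac{b_i}{p_i+P_c}\Big)\frac{S_i}{1+S_i}>0, \tag{12}$$

and let $A_i=0$ for a silent one.

Freeze a maximizer at a point of $\Omega$. The resulting function of $(\boldsymbol\alpha,\mathbf w)$ lies below $V$ and touches it at that point, so their gradients agree there. Hence

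$$T_i=A_i-q_i\sum_j\frac{\gamma_{ij}A_j}{I_j}=A_i'-q_i'\sum_j\frac{\gamma_{ij}A_j'}{I_j'}. \tag{13}$$

If $p_i$ is interior, stationarity in $p_i$ gives

$$T_i=\frac{b_ip_iR_i}{(p_i+P_c)^2}=\frac{b_i\alpha_iq_iR_i}{(q_i+P_c\alpha_i)^2}. \tag{14}$$

The same identity holds with $q_i',R_i'$ if $p_i'$ is interior.

**Step 3: Counting transcendence degrees.** The matrix mapping $\mathbf A$ to $\mathbf T$ in (13) has entries in $\mathbb K(\mathbf w)$. It is strictly column diagonally dominant, because $\sum_iq_i\gamma_{ij}/I_j=1-1/I_j<1$. Thus every $A_i$, and likewise every $A_i'$, belongs to $\mathbb K(\mathbf w,\mathbf T)$. Solving (12) shows that the exponentials $e^{-m/S_i}$ and $e^{-m/S_i'}$ belong to $\mathbb K(\mathbf w,\boldsymbol\alpha,\mathbf T)$.

Let $\mathbf y$ consist of the functions $-m/S_i$ and $R_i$ for the transmitting workers of the first branch, and of their counterparts for the second. Then $\mathbb R(\mathbf y)=\mathbb K$, and $e^{R_i}=1+S_i\in\mathbb K$. By (9),

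$$N_w+L\le\operatorname{td}\big(\mathbb K(\mathbf w,\boldsymbol\alpha,\mathbf T)/\mathbb K\big)\le\operatorname{td}\big(\mathbb K(\mathbf w)/\mathbb K\big)+\sum_i\operatorname{td}\big(\mathbb K(\mathbf w,\alpha_i,T_i)/\mathbb K(\mathbf w)\big). \tag{15}$$

The first term on the right is at most $N_w$. Each term of the sum is at most one:

- If $p_i=0$, then $T_i=0$.
- If $p_i$ is saturated, then $\alpha_i=q_i/P_{\max}\in\mathbb K(\mathbf w)$.
- If $p_i$ is interior, then $T_i\in\mathbb K(\mathbf w,\alpha_i)$ by (14).

All these bounds must therefore be equalities. We obtain two facts.

**(F1)** The coordinates $\mathbf w$ are algebraically independent over $\mathbb K$.

**(F2)** For no $i$ are both $\alpha_i$ and $T_i$ algebraic over $\mathbb K(\mathbf w)$.

**Step 4: A worker on which the branches differ.** Summing (13) gives $\sum_iT_i=\sum_jA_j/I_j=\sum_jA'_j/I'_j$. This is positive, because at least one branch is nonzero. Fix $i$ with $T_i\not\equiv0$. By (13), worker $i$ transmits in both branches. We show that $q_i\not\equiv q_i'$.

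By Cramer's rule, $q_i=U(\mathbf S,\mathbf w)/W(\mathbf S,\mathbf w)$, where

$$W=\det(\mathbf I-\operatorname{diag}(\mathbf S)\boldsymbol\Gamma),\qquad U=[\operatorname{adj}(\mathbf I-\operatorname{diag}(\mathbf S)\boldsymbol\Gamma)\,\mathbf S]_i.$$

If $q_i\equiv q_i'$, then

$$U(\mathbf S,\mathbf w)\,W(\mathbf S',\mathbf w)=U(\mathbf S',\mathbf w)\,W(\mathbf S,\mathbf w). \tag{16}$$

After the denominators in (10) are cleared, this is a polynomial relation in $\mathbf w$ with coefficients in $\mathbb R[\mathbf S,\mathbf S']\subset\mathbb K$. By (F1), all its coefficients vanish on $\Omega$. We may therefore freeze $\mathbf S,\mathbf S'$ at one point of $\Omega$, and (16) holds for these real vectors and *every* $\mathbf w$. Since $\mathbf S\ne\mathbf S'$, this contradicts the following claim.

**Claim.** *Let $\mathbf S,\mathbf S'\in\mathbb R_+^L$ with $S_i>0$. If (16) holds for all $\mathbf w$, then $\mathbf S=\mathbf S'$.*

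*Proof.* Since $n_R\ge2$, we may restrict each $w_j$ to one complex coordinate. A rational identity in real variables extends to complex values of those variables. We may thus replace $\bar w_j$ by an independent variable $\tilde w_j$, so that

$$\gamma_{jl}=\frac{(1+\tilde w_jw_l)(1+\tilde w_lw_j)}{(1+\tilde w_jw_j)(1+\tilde w_lw_l)}.$$

Let $J$ be $\{i\}$ or $\{i,j\}$. Split the other workers into possibly empty groups $X,Y$ so that each of the supports of $\mathbf S$ and $\mathbf S'$ meets both groups whenever it has at least two elements outside $J$. This is possible: choose a pair from each such support, and note that a graph with at most two edges is bipartite.

Assign $(w_l,\tilde w_l)=(1,1)$ on $J$, $(-1,x)$ on $X$, and $(x,-1)$ on $Y$, where $x\ne1$. For distinct workers, $\gamma$ then equals $1$ within each of the three groups and $0$ between $J$ and the rest. Between $X$ and $Y$ it equals $t=2(1+x^2)/(1-x)^2$.

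The matrix in (11) is now block diagonal. On $X\cup Y$, write it as $(\mathbf I+\operatorname{diag}\mathbf S)-\operatorname{diag}(\mathbf S)(\boldsymbol\Gamma+\mathbf I)$. The last factor has rank at most two, and the matrix determinant lemma gives this block the determinant

$$\big[(1-\tau_X)(1-\tau_Y)-t^2\tau_X\tau_Y\big]\prod_{l\notin J}(1+S_l),\qquad \tau_X=\sum_{l\in X}\frac{S_l}{1+S_l},$$

with $\tau_Y$ defined likewise. If $\tau_X\tau_Y>0$, this determinant is nonzero for all but finitely many $x$. Otherwise, at most one $S_l$ outside $J$ is positive, so $\tau_X,\tau_Y<1$ and it is again nonzero. Choose $x$ so that it is nonzero for both $\mathbf S$ and $\mathbf S'$.

This determinant is a factor of both $U$ and $W$. Cancelling it for both vectors reduces (16) to the block $J$. For $J=\{i\}$ we get $S_i=S_i'$. For $J=\{i,j\}$ we then get

$$S_i(1+S_j)(1-S_iS_j')=S_i(1+S_j')(1-S_iS_j),$$

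which is $S_i(1+S_i)(S_j-S_j')=0$. As $j$ was arbitrary, $\mathbf S=\mathbf S'$. ∎

**Step 5: The contradiction.** Since $q_i\not\equiv q_i'$, the powers $p_i,p_i'$ are not both saturated.

If one is saturated, then $\alpha_i\in\mathbb K(\mathbf w)$. The other is interior, so (14) gives $T_i\in\mathbb K(\mathbf w)$. This contradicts (F2).

If both are interior, then $b_i>0$, because $T_i\not\equiv0$. Equating the two versions of (14) shows that $\alpha_i$ is a root of

$$q_iR_i\,(q_i'+P_cZ)^2-q_i'R_i'\,(q_i+P_cZ)^2\in\mathbb K(\mathbf w)[Z].$$

This polynomial is nonzero, since its value at $Z=-q_i/P_c$ is $q_iR_i(q_i'-q_i)^2\not\equiv0$. Hence $\alpha_i$ is algebraic over $\mathbb K(\mathbf w)$, and by (14) so is $T_i$. This again contradicts (F2), so ties form a null set. ∎

## Appendix D: Proof of Lemma 3

Write $\mathbf p^n=p_{\boldsymbol\lambda_n}(\mathbf H)$ and $\mathbf p=p_{\boldsymbol\lambda}(\mathbf H)$. The functions $\Phi_{\boldsymbol\lambda_n}(\cdot,\mathbf H)$ converge uniformly to an upper semicontinuous function with unique maximizer $\mathbf p$. By compactness, $\mathbf p^n\to\mathbf p$. It remains to exclude a subsequence with $p_i^n>0=p_i$.

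Along such a subsequence, the rate and energy efficiency of worker $i$ tend to zero, so both of its slacks are eventually negative. Its term in (4) is then at most $\omega_ie^{-m/(\alpha_ip_i^n)}=o(p_i^n)$.

Suppose that $p_j>0$ for some $j$. Since $\gamma_{ij}>0$, silencing worker $i$ increases $S_j$, and hence $\omega_je^{-m/S_j}$, by at least a constant multiple of $p_i^n$. No other worker's term decreases. This contradicts the maximality of $\mathbf p^n$ for large $n$.

Suppose instead that $\mathbf p=\mathbf 0$. Then $(a_i,b_i)\ne(0,0)$, since otherwise worker $i$ alone would attain a positive value. Consequently,

$$\limsup_n\Phi_{\boldsymbol\lambda_n}(\mathbf p^n,\mathbf H)\le-(a_ir_{0,i}+b_ie_{0,i})<0.$$

This contradicts maximality, because $\Phi_{\boldsymbol\lambda_n}(\mathbf 0,\mathbf H)=0$. ∎

## Appendix E: Proof of Theorem 3

We follow the perturbation approach of [6], [24]. The gate supplies the missing control of the selection indicators.

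For $\phi(S)=e^{-m/S}$ and $\phi(S)=\log(1+S)$, both $\phi'(S)$ and $S\phi'(S)$ are bounded. Also, $\gamma_{ij}\le1$ and $R_i\le P_{\max}\alpha_i$. Differentiating (1) thus shows that every $f_{ik}$ is Lipschitz in $\mathbf p$ with constant $O(\|\boldsymbol\alpha\|_1)$. This constant is square-integrable by (A5).

Given $p\in\mathcal P$, apply (A6) to the policy with coordinates $\frac12(p_i+P_{\max})\mathbb 1(p_i>0)$, which the gate maps to $p$. If $\delta(\mathbf H)$ is the approximation error in the maximum norm, then

$$\|p_\psi-p\|_\infty\le2\delta,\qquad \mathbb 1(p_{\psi,i}>0)\le\mathbb 1(p_i>0)+2\delta/P_{\max}.$$

The second bound holds because activating a silent worker requires $\delta>P_{\max}/2$. Recall that $\hat s_{ik}=f_{ik}-c_{ik}\mathbb 1(p_i>0)$. By the Cauchy–Schwarz inequality, there is $C_0$, independent of $p$, such that

$$v(p_\psi)\ge v(p)-C_0\epsilon,\qquad \mathbf s(p_\psi)\ge\mathbf s(p)-C_0\epsilon\mathbf 1. \tag{17}$$

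Set $\epsilon_0=s^\circ/C_0$ and $t=\epsilon/\epsilon_0\le1$. Applying Lemma 1(a) to $p^\star$ and $p^\circ$ gives a policy with $v(p)\ge(1-t)P^\star$ and $\mathbf s(p)\ge ts^\circ\mathbf 1$. By (17), its gated approximation is feasible and has value at least $P^\star-C_0(1+P^\star/s^\circ)\epsilon$. Weak duality, the inequality $d_\psi\le d$, and (3) give the rest of (8).

For the final statement, (17) implies

$$d(\boldsymbol\lambda)-C_0\epsilon(1+\|\boldsymbol\lambda\|_1)\le d_\psi(\boldsymbol\lambda)\le d(\boldsymbol\lambda).$$

Together with (7) and (8), this shows that $\boldsymbol\lambda_n$ is bounded, that $d(\boldsymbol\lambda_n)\to P^\star$, and that $\mathcal L(p^n,\boldsymbol\lambda_n)\to P^\star$. Every subsequence therefore has a further subsequence along which $\boldsymbol\lambda_n$ tends to a dual minimizer $\boldsymbol\lambda^\star$. The average slacks are uniformly bounded, so $\mathcal L(p^n,\boldsymbol\lambda^\star)\to d(\boldsymbol\lambda^\star)$ along it.

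The non-negative functions $\Phi_{\boldsymbol\lambda^\star}(p^\star(\mathbf H),\mathbf H)-\Phi_{\boldsymbol\lambda^\star}(p^n(\mathbf H),\mathbf H)$ thus tend to zero in mean, and a.e. along a further subsequence. Upper semicontinuity and Lemma 2 give $p^n\to p^\star$ a.e. along that subsequence. Since the original subsequence was arbitrary, $p^n\to p^\star$ in probability. ∎
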